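\documentclass[10pt,twocolumn]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{titlesec}
\usepackage{cite}
\usepackage[left=1.5cm,right=1.5cm,top=2cm,bottom=2cm]{geometry}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection.\Alph{subsection}}
\titleformat{\section}{\centering\normalfont\scshape}{\Roman{section}.}{5pt}{}
\titleformat{\subsection}{\normalfont\itshape}{\Alph{subsection}.}{5pt}{}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prob}{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ac}{\mathcal{A}} \newcommand{\Bc}{\mathcal{B}}
\newcommand{\Cc}{\mathcal{C}} \newcommand{\Ec}{\mathcal{E}}
\newcommand{\Fc}{\mathcal{F}} \newcommand{\Kc}{\mathcal{K}}
\newcommand{\Lc}{\mathcal{L}} \newcommand{\Mc}{\mathcal{M}}
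\newcommand{\Pc}{\mathcal{P}} \newcommand{\Rc}{\mathcal{R}}
\newcommand{\Sc}{\mathcal{S}} \newcommand{\Tc}{\mathcal{T}}
\newcommand{\Uc}{\mathcal{U}} \newcommand{\Vc}{\mathcal{V}}
\newcommand{\Wc}{\mathcal{W}} \newcommand{\Xc}{\mathcal{X}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\Ab}{\bs{A}} \newcommand{\Bb}{\bs{B}} \newcommand{\Cb}{\bs{C}}
\newcommand{\Gb}{\bs{G}} \newcommand{\Ib}{\bs{I}} \newcommand{\Jb}{\bs{J}}
\newcommand{\Kb}{\bs{K}} \newcommand{\Pb}{\bs{P}} \newcommand{\Qb}{\bs{Q}}
\newcommand{\Rb}{\bs{R}} \newcommand{\Sb}{\bs{S}} \newcommand{\Wb}{\bs{W}}
\newcommand{\Yb}{\bs{Y}} \newcommand{\Zb}{\bs{Z}}
\newcommand{\ab}{\bs{a}} \newcommand{\bb}{\bs{b}} \newcommand{\eb}{\bs{e}}
\newcommand{\fb}{\bs{f}} \newcommand{\gb}{\bs{g}} \newcommand{\hb}{\bs{h}}
\newcommand{\lb}{\bs{l}} \newcommand{\nb}{\bs{n}} \newcommand{\pb}{\bs{p}}
\newcommand{\ub}{\bs{u}} \newcommand{\vb}{\bs{v}} \newcommand{\xb}{\bs{x}}
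\newcommand{\yb}{\bs{y}} \newcommand{\zb}{\bs{z}}
\newcommand{\alb}{\bs{\alpha}} \newcommand{\beb}{\bs{\beta}}
\newcommand{\gab}{\bs{\gamma}} \newcommand{\deb}{\bs{\delta}}
\newcommand{\xib}{\bs{\xi}} \newcommand{\rhob}{\bs{\rho}}
\newcommand{\psib}{\bs{\psi}} \newcommand{\Psib}{\bs{\Psi}}
\newcommand{\zerob}{\bs{0}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}

\title{\vspace{-2mm}\bf Tailored neural networks of minimal order:\\ $n+1$ variables describe every optimal value function in linear MPC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\textbf{\textit{Abstract}.} {\bf Learning the optimal value function or the Q-function in linear MPC calls for approximators that can be exact and that remain convex during training. The quadratic program behind the controller has both properties, but its dimension grows with the horizon. We show that this growth can be removed. For $n$ states, any number of inputs, and any horizon, the optimal value function is the squared norm of the $n+1$ outputs of one ReLU layer with tied feedback. Such a network is convex for all weights. More generally, every convex quadratic program with $n$ parameters has the same value function as one with $n+1$ decision variables, whereas $n$ variables do not always suffice. We determine the minimal order for each individual function: it is the largest rank of its quadratic pieces. Finally, we give a necessary and sufficient test for a function to be an optimal value function in linear MPC.}

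\section{Introduction}

Learning-based predictive control replaces part of the optimization in model predictive control (MPC) by a trained function. This function may stand in for the control law \cite{Karg,Maddalena}, or for the optimal value function (OVF) or the Q-function \cite{Gros,He}. For linear systems with polyhedral constraints and quadratic costs, the control law is piecewise affine (PWA) and the OVF is convex and piecewise quadratic (PWQ) \cite{Bemporad}. It is therefore natural to look for artificial neural networks (ANN) that contain these functions exactly.

Teichrib and Schulze Darup \cite{TSD21} raised this question for the value space. They feed products of the states into a layer of rectified linear units (ReLU), cancel the quadratic terms of the OVF, and are left with a PWA remainder. Their construction covers systems with $n=1$ state, and a max-out variant appears in \cite{TSD22}. Exact descriptions for all $n$ now follow from work of Hu and Xu \cite{HuXu}, who write every continuous PWQ function as a signed sum of squared ReLU units. However, their number of squares grows with the partition. Moreover, these architectures are not convex for general weights, although the learned function has to be minimized online. The network of He et al.\ \cite{He} is convex by design, but it is always differentiable and thus cannot match every OVF. Optimization layers \cite{Amos,Gros,Maddalena} can be convex and exact, since they can copy the quadratic program (QP) of the controller or its dual. Their dimension then grows with the horizon.

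Our main result is that the horizon plays no role for this dimension. Every OVF in linear MPC can be written as
\begin{equation}\label{eq:intro}
V_N(\xb)=\min_{\yb\in\R^{n+1}}\big\{\|\yb\|^2 \,\big|\, \Gb\yb\geq\Wb\xb+\ab\big\},
\end{equation}
which is the output of a single ReLU layer with feedback. This follows from a minimal realization theorem for arbitrary convex multiparametric QP (mpQP), which requires neither nondegeneracy nor a bounded domain. The complexity of the original problem moves into the number of constraints in~\eqref{eq:intro}, i.e., the width of the layer. The width is finite, but we do not bound it for $n\geq2$.

In the policy space, reductions of this kind are the subject of inverse parametric optimization \cite{Baes,Hempel,Nguyen}. For instance, every PWA law with $m$ outputs is a linear image of the optimizer of a parametric linear program with at most $2m$ variables \cite{Hempel}. Those constructions do not preserve the optimal value. To preserve it, the new optimizer must preserve lengths, as measured by the Hessians of the OVF. We obtain such an optimizer by folding the space of predicted trajectories like a sheet of paper.

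Section~\ref{sec:background} provides background on networks, MPC, and folding. In Section~\ref{sec:main}, we determine the minimal order, derive networks for the OVF and the Q-function, and characterize the functions that occur as OVF. Section~\ref{sec:examples} contains examples, and Section~\ref{sec:conclusion} closes with open questions.

\section{Preliminaries and background}
\label{sec:background}

\subsection{PWA maps and networks with rectifier activation}

Polyhedra are closed and convex, all cones are polyhedral, and $\|\cdot\|$ is the Euclidean norm. A map is PWA if its domain is a finite union of polyhedra on each of which it is affine. It is piecewise linear (PWL) if the same holds with cones and linear maps. Such maps are continuous, and both classes are closed under sums, minima, and compositions. We also use that finitely many cones (or polytopes) have a common triangulation, in which each of them is a union of simplicial cones (or simplices).

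Every PWA map on $\R^n$ is a feed-forward ReLU-ANN, and two hidden layers suffice \cite{Brunck}. Our main interest is in the \emph{feedback network}
\begin{equation}\label{eq:net}
\begin{aligned}
\hb&=\max\{\zerob,\,\hb+\Wb\xib+\ab-\Gb\yb\},\\
\yb&=\Gb^\top\hb,\qquad \Phi(\xib):=\|\yb\|^2
\end{aligned}
\end{equation}
with input $\xib$ and $\Gb\in\R^{w\times d}$. We call $w$ its width and $d$ its \emph{order}. Implicit layers of this type are well known \cite{Amos,Winston}. The equations for $\hb$ and $\yb$ are the Karush--Kuhn--Tucker (KKT) conditions for minimizing $\frac12\|\yb\|^2$ subject to $\Gb\yb\geq\Wb\xib+\ab$. Hence, they are solvable precisely if these constraints are feasible, which defines the domain of $\Phi$. On this domain, $\yb$ is unique and
\begin{equation}\label{eq:netQP}
\Phi(\xib)=\min_{\yb\in\R^d}\big\{\|\yb\|^2 \,\big|\, \Gb\yb\geq\Wb\xib+\ab\big\}.
\end{equation}
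In particular, $\Phi$ is convex for every choice of $\Gb$, $\Wb$, and $\ab$.

\subsection{Model predictive control and parametric programs}

We consider the optimal control problem (OCP)
\begin{align}
\label{eq:OCP}
V_N(\xb):=\min\ & \xb(N)^\top\Pb\xb(N)+\sum_{k=0}^{N-1}\ell(\xb(k),\ub(k))\\
\nonumber
\text{s.t.}\ \ &\xb(0)=\xb,\quad \xb(N)\in\Tc,\\
\nonumber
&\xb(k+1)=\Ab\xb(k)+\Bb\ub(k),\\
\nonumber
&(\xb(k),\ub(k))\in\Xc\times\Uc,\quad 0\leq k<N,
\end{align}
with $n$ states, $m$ inputs, $\ell(\xb,\ub):=\xb^\top\Qb\xb+\ub^\top\Rb\ub$, positive semidefinite $\Pb,\Qb,\Rb$, and polyhedra $\Xc,\Uc,\Tc$. The associated Q-function is
\begin{equation}\label{eq:Q}
Q_N(\xb,\ub):=\ell(\xb,\ub)+V_{N-1}(\Ab\xb+\Bb\ub).
\end{equation}
The OCP is a special case of a \emph{convex mpQP}
\begin{equation}\label{eq:mpQP}
V(\xb):=\min_{\zb}\{J(\xb,\zb)\mid(\xb,\zb)\in\Mc\},
\end{equation}
where $\Mc$ is a polyhedron and $J$ is a jointly convex polynomial of degree at most two. We assume that $V$ is finite on the feasible set $\Fc\subseteq\R^n$, so that the minimum is attained by the Frank--Wolfe theorem. We also assume that $\Fc$ has nonempty interior. Otherwise, one uses coordinates on its affine hull. The domain $\Fc$ is regarded as part of $V$.

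We can write $J=\|\yb\|^2+t$, where $\yb\in\R^d$ and $t\in\R$ are affine in $(\xb,\zb)$ and $d$ is the rank of the Hessian of $J$. With $\Pc$ denoting the image of $\Mc$ in the variables $(\xb,\yb,t)$, this gives
\begin{equation}\label{eq:real}
V(\xb)=\min_{\yb\in\R^d,\,t\in\R}\big\{\|\yb\|^2+t\,\big|\,(\xb,\yb,t)\in\Pc\big\}.
\end{equation}
We call any description~\eqref{eq:real} with a polyhedron $\Pc$ a \emph{realization} of $V$ of \emph{order} $d$. It is \emph{pure} if $t=0$ on $\Pc$. By~\eqref{eq:netQP}, pure realizations and feedback networks of the same order describe the same functions. Every OVF has a pure realization, in which $\yb$ is the weighted predicted trajectory.

The optimizer $(\yb(\xb),t(\xb))$ of~\eqref{eq:real} is unique by strict convexity in $\yb$. It is also PWA. Indeed, for each active set, the KKT conditions define a polyhedron. Thus, the graph of the optimizer is a finite union of polyhedra, and a map with a convex graph is affine. As in \cite{Bemporad}, it follows that $V$ is convex and PWQ. This means that $\Fc$ is a union of polyhedral regions $\Rc^{(1)},\dots,\Rc^{(s)}$ with nonempty interiors on which $V$ equals
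\begin{equation}\label{eq:PWQ}
V^{(i)}(\xb):=\xb^\top\Sb^{(i)}\xb+\xb^\top\lb^{(i)}+c^{(i)}
\end{equation}
with symmetric $\Sb^{(i)}$. We collect the coefficients in
\[
\hat\Sb^{(i)}:=\begin{pmatrix}\Sb^{(i)}&\frac12\lb^{(i)}\\ \frac12\lb^{(i)\top}&c^{(i)}\end{pmatrix}.
\]

\subsection{Folding of polyhedral spaces}
\label{subsec:foldBackground}

We call a PWA map $\psib$ on $\R^d$ a \emph{fold} if $\|\yb\|^2-\|\psib(\yb)\|^2$ is PWA. Comparing Hessians shows that the linear part $\Kb$ of each full-dimensional piece satisfies $\Kb^\top\Kb=\Ib$. By splitting a segment into such pieces, we see that every fold is nonexpansive:
\begin{equation}\label{eq:short}
\|\psib(\yb)-\psib(\yb')\|\leq\|\yb-\yb'\|.
\end{equation}

A theorem of Zalgaller \cite{Zalgaller}, extended to all dimensions by Krat \cite{Krat}, states that a $d$-dimensional complex of Euclidean simplices admits a length-preserving PWA map into $\R^d$. Expositions and extensions by Akopyan can be found in \cite{Petrunin,Minemyer}. We need folds of the whole space that have finitely many pieces and that send prescribed subspaces into one subspace of the same dimension. In the plane, this is a weak form of the fold-and-cut problem \cite{Demaine}. Section~\ref{subsec:folding} proves the required statement in full. The idea of folding along Voronoi cells is due to Zalgaller and Krat, and our placement of the sites resembles the protecting balls used in conforming Delaunay meshing \cite{Murphy}.

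\section{Tailored networks of minimal order}
\label{sec:main}

\subsection{Problem specification}

As in \cite{TSD21}, a realization splits $V$ into a part that carries the quadratic terms and a PWA remainder. In contrast to \cite{TSD21}, the squares are placed at the output of the network and not at its input. Our first problem asks how many squares are needed. The second asks for a network class that contains all OVF and nothing else.

\begin{prob}\label{prob:order}
Given the value function $V$ of a convex mpQP, find the smallest order of a realization and, if one exists, of a pure realization.
\end{prob}

\begin{prob}\label{prob:class}
Decide from~\eqref{eq:PWQ} whether a function is the OVF of an OCP~\eqref{eq:OCP} with positive definite stage cost, and find networks that describe precisely these functions.
\end{prob}

We solve Problem~\ref{prob:order} in general, and Problem~\ref{prob:class} under the usual assumption that the origin satisfies the constraints.

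\subsection{Solution to Problem 1 for arbitrary $n$}

Each piece of $V$ gives a lower bound on the order. The following theorem shows that fitting the pieces together never requires more.

\begin{thm}\label{thm:main}
Let $V$ be the value function of a convex mpQP with $n$ parameters, and let
\[
r:=\max_i\rank\Sb^{(i)}\leq n,\quad \hat r:=\max_i\rank\hat\Sb^{(i)}\leq n+1.
\]
Then, the smallest order of a realization of $V$ is $r$. If $V$ has a pure realization, the smallest order of a pure realization is $\hat r$.
\end{thm}

The proof uses two lemmas. The first identifies the maps that can serve as optimizers.

\begin{lem}\label{lem:criterion}
Let $V=\|\yb\|^2+t$ with PWA maps $\yb$ and $t$ on a polyhedron $\Fc$. Then, $(\yb,t)$ is the optimizer of a realization of $V$ if and only if
\begin{equation}\label{eq:jensen}
V(\bar\xb)\leq\sum_k\lambda_kV(\xb_k)-\sum_{k<l}\lambda_k\lambda_l\|\yb(\xb_k)-\yb(\xb_l)\|^2
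\end{equation}
for all convex combinations $\bar\xb=\sum_k\lambda_k\xb_k$ of points in $\Fc$. If $t=0$, the realization can be chosen pure.
\end{lem}

\begin{proof}
The right-hand side of~\eqref{eq:jensen} equals
\[
\Big\|\sum_k\lambda_k\yb(\xb_k)\Big\|^2+\sum_k\lambda_kt(\xb_k).
\]
Thus, \eqref{eq:jensen} says that the cost in~\eqref{eq:real} is at least $V(\xb)$ on the convex hull of the graph of $(\yb,t)$. This is necessary because $\Pc$ is convex and contains the graph. Conversely, let $\Pc$ be the closure of this hull. As the closed convex hull of finitely many polyhedra, it is a polyhedron \cite[Thm.~19.6]{Rockafellar}. It projects onto $\Fc$, and the inequality extends to $\Pc$ by continuity. Equality holds on the graph, which proves~\eqref{eq:real}. If $t$ vanishes on the graph, it vanishes on $\Pc$.
\end{proof}

Condition~\eqref{eq:jensen} becomes easier to satisfy when the values of $\yb$ move closer together. The second lemma, proved in Section~\ref{subsec:folding}, moves them into a small subspace.

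\begin{lem}\label{lem:fold}
For finitely many affine subspaces $\Ec_k\subseteq\R^d$, there is a fold $\psib:\R^d\to\R^d$ whose $j$-th component vanishes on $\Ec_k$ whenever $j>\dim\Ec_k$. If all $\Ec_k$ are linear subspaces, one can in addition achieve $\|\psib(\yb)\|=\|\yb\|$ for all $\yb$.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $(\yb,t)$ be the optimizer of any realization, and let $d$ be its order. Refine the regions so that $\yb(\xb)=\Kb^{(i)}\xb+\bb^{(i)}$ and $t$ is affine on each $\Rc^{(i)}$. This changes neither $r$ nor $\hat r$. Comparing coefficients yields $\Sb^{(i)}=\Kb^{(i)\top}\Kb^{(i)}$ and, in the pure case,
\[
\hat\Sb^{(i)}=\begin{pmatrix}\Kb^{(i)}&\bb^{(i)}\end{pmatrix}^{\!\top}\begin{pmatrix}\Kb^{(i)}&\bb^{(i)}\end{pmatrix}.
\]
Hence, $d\geq r$, and $\yb(\Fc)$ lies in finitely many affine subspaces of dimension at most $r$. In the pure case, $d\geq\hat r$, and $\yb(\Fc)$ lies in finitely many linear subspaces of dimension at most $\hat r$.

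Apply Lemma~\ref{lem:fold} to the affine subspaces, and set
\[
\tilde\yb:=\psib\circ\yb,\qquad\tilde t:=t+\|\yb\|^2-\|\psib\circ\yb\|^2.
\]
Both maps are PWA, and $V=\|\tilde\yb\|^2+\tilde t$. Only the first $r$ components of $\tilde\yb$ can be nonzero, and we drop the others. Since $\yb$ satisfies~\eqref{eq:jensen}, so does $\tilde\yb$ by~\eqref{eq:short}. Lemma~\ref{lem:criterion} now provides a realization of order $r$. In the pure case, we use the linear subspaces instead. Then $\tilde t=0$, and we obtain a pure realization of order $\hat r$.
\end{proof}

For MPC, we obtain networks whose order depends on the state dimension only.

\begin{cor}\label{cor:MPC}
For every OCP~\eqref{eq:OCP}, the OVF $V_N$ is a feedback network of order $n+1$ with input $\xb$. Moreover, $Q_N-\ell$ is a feedback network of order $n+1$ with input $(\xb,\ub)$. The value $V_N(\xb)$ and the optimal first inputs are obtained from a QP with $m+n+1$ variables.
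\end{cor}

\begin{proof}
The first claim follows from Theorem~\ref{thm:main} after padding $\Gb$ with zero columns. Let $\Gb,\Wb,\ab$ describe $V_{N-1}$. By~\eqref{eq:Q}, replacing $\Wb$ with $\Wb(\,\Ab\ \ \Bb\,)$ gives a network for $Q_N-\ell$. By the principle of optimality, it remains to minimize $\ell(\xb,\ub)+\|\yb\|^2$ over $(\ub,\yb)$ subject to $(\xb,\ub)\in\Xc\times\Uc$ and $\Gb\yb\geq\Wb(\Ab\xb+\Bb\ub)+\ab$.
\end{proof}

As in the treatment of the Q-function in \cite{TSD21}, the model is absorbed by the trainable weights and is not needed to form the inputs. There is also a feed-forward version, which gives up convexity for arbitrary weights.

\begin{cor}\label{cor:forward}
On its domain, every OVF is the sum of the squares of the $\hat r\leq n+1$ outputs of a feed-forward ReLU-ANN with two hidden layers. If a PWA remainder is allowed, $r\leq n$ outputs suffice. Neither number can be reduced, at any depth.
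\end{cor}

\begin{proof}
Take the optimizer $\yb$ of a minimal pure realization or of a minimal realization, respectively. Extend it to $\R^n$ by composing it with the Euclidean projection onto $\Fc$, which is PWA, and apply \cite{Brunck}. The rank bounds in the proof of Theorem~\ref{thm:main} only use that $\yb$ and $t$ are PWA.
\end{proof}

A general cost $J(\xb,\zb)$ may contain quadratic terms in the parameter, which could save decision variables. In the worst case, it saves none.

\begin{thm}\label{thm:sharp}
Every convex mpQP with $n$ parameters has the same value function as a convex mpQP with at most $n+1$ decision variables. For every $n\geq1$, there is an OVF that is not the value function of any convex mpQP with at most $n$ decision variables.
\end{thm}

\begin{proof}
A realization of order $r\leq n$ has $r+1$ variables, which proves the first claim.

The polynomials~\eqref{eq:PWQ} form a space $\mathcal{Q}$ of dimension $\nu:=(n+1)(n+2)/2$. Let $\mathcal{H}\subset\mathcal{Q}$ be the hypersurface $\det\Sb\cdot\det\hat\Sb=0$. Consider~\eqref{eq:mpQP} with at most $n$ variables, and write $J$ as $\|\Cb\zb+\bs{D}\xb\|^2$ plus an affine function. If $\rank\Cb=n$, completing the square gives $J=q(\xb)+\|\yb\|^2$ with $q\in\mathcal{Q}$ and $\yb\in\R^n$ affine in $(\xb,\zb)$. Otherwise, we split $\bs{D}\xb$ into its components in and orthogonal to the range of $\Cb$. This gives $J=q(\xb)+\|\yb\|^2+t$ with $\yb\in\R^{n-1}$. In both cases, Theorem~\ref{thm:main} applied to $V-q$ shows that all pieces of $V$ lie in $q+\mathcal{H}$. The tuples of $\nu+1$ polynomials that lie in a common translate of $\mathcal{H}$ form a semialgebraic set of dimension at most
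\[
\nu+(\nu+1)(\nu-1)<\nu(\nu+1).
\]
Hence, they form a null set in $\mathcal{Q}^{\nu+1}$.

For $k=1,\dots,\nu(\nu+1)$, choose an affine function $g_k$ with coefficients close to those of $x_1-k$. The squares of the affine functions in any nonempty open set span $\mathcal{Q}$. We can thus ensure that the $g_k^2$ form a basis of $\mathcal{Q}$ within each of the $\nu+1$ consecutive blocks of $\nu$ indices. For weights $w_k>0$, let
\[
V(\xb):=2\|\xb\|^2+\sum_kw_k\max\{0,g_k(\xb)\}^2.
\]
This is the OVF for $N=1$, $\ub=(\ub',\ub'')$, $\Ab=\Qb=\Pb=\Ib$, $\Bb=(\,\Ib\ \ \zerob\,)$, $\Rb=\diag(\Ib,w_1,w_2,\dots)$, $\Xc=\R^n$, $\Tc=\{\zerob\}$, and the input constraints $u''_k\geq g_k(-\ub')$. For $j=1,\dots,\nu+1$, the piece of $V$ near $(j\nu+\frac12,0,\dots,0)$ is $2\|\xb\|^2+\sum_{k\leq j\nu}w_kg_k(\xb)^2$. The tuple of these pieces is an invertible affine function of the weights. It therefore avoids the null set for almost all weights.
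\end{proof}

\subsection{Construction of the folds}
\label{subsec:folding}

We first place Voronoi sites on a complex of spherical or flat simplices. Let $\Delta$ be a simplicial complex on $\{1,\dots,p\}$, i.e., a family of subsets that contains all singletons and is closed under taking subsets. For $\sigma\in\Delta$, let
\[
\Cc_\sigma:=\{\xb\in\R^p\mid\xb\geq\zerob,\ \supp\xb\subseteq\sigma\},
\]
where $\supp\xb$ contains the indices of the nonzero entries. Let $\bs\Gamma$ be a symmetric matrix whose principal submatrix on each $\sigma\in\Delta$ is positive definite. Then, $\langle\xb,\vb\rangle:=\xb^\top\bs\Gamma\vb$ is an inner product on the span of each $\Cc_\sigma$, with norm $|\cdot|$. Let $\Omega$ consist of the points of $\bigcup_\sigma\Cc_\sigma$ with $|\xb|=1$ (\emph{spherical case}) or with $\sum_ix_i=1$ (\emph{flat case}), and put $\Omega_\sigma:=\Omega\cap\Cc_\sigma$. The points of $\Omega$ with one nonzero entry are its vertices.

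We call a compact set $\Sc\subseteq\Omega$ \emph{conforming} if it contains all vertices and if, for all $\sigma\in\Delta$ and $\xb\in\Omega_\sigma$, every nearest point $\vb$ to $\xb$ in $\Sc\cap\Omega_\sigma$ satisfies $\supp\vb\subseteq\supp\xb$. In the spherical case, nearest points maximize $\langle\xb,\vb\rangle$. This maximum is positive whenever $\Sc$ contains the vertices, because $\xb$ is a nonnegative combination of the vertices of $\Omega_\sigma$ and $\langle\xb,\xb\rangle>0$.

\begin{lem}\label{lem:sites}
In both cases, a finite conforming set exists.
\end{lem}

\begin{proof}
For $\emptyset\neq\tau\subseteq\sigma$ and $\vb\in\Omega_\sigma$, let $\pb_\tau(\vb)$ be the orthogonal projection of $\vb$ onto the linear hull (spherical case) or the affine hull (flat case) of $\Omega_\tau$. It does not depend on $\sigma$. Set $\nb_\tau(\vb):=\vb-\pb_\tau(\vb)$, and note that $\nb_\tau(\vb)$ and $\vb$ have the same entries outside $\tau$. The \emph{foot} $\fb_\tau(\vb)$ is $\pb_\tau(\vb)$, normalized to unit length in the spherical case. A point $\vb'\in\Omega$ is a \emph{rotation} of $\vb$ about $\tau$ if $\pb_\tau(\vb')=\pb_\tau(\vb)$ and $|\nb_\tau(\vb')|=|\nb_\tau(\vb)|$. By Pythagoras, a rotation about a superset of $\tau$ is also a rotation about $\tau$.

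We use the following stability property. Let $\Sc$ be conforming and $\eta>0$. Let compact sets $\Sc^\eps\subseteq\Omega$ satisfy $\Sc^\eps\cap\Omega_\sigma\to\Sc\cap\Omega_\sigma$ in the Hausdorff metric as $\eps\to0$, for all $\sigma$. Then, for small $\eps$, every nearest point $\vb\in\Sc^\eps\cap\Omega_\sigma$ to any $\xb\in\Omega_\sigma$ satisfies
\begin{equation}\label{eq:stable}
v_i\geq\eta\quad\Longrightarrow\quad x_i>0.
\end{equation}
Otherwise, a convergent sequence of violations would yield a point $\xb$ with $x_i=0$ and a nearest point $\vb\in\Sc\cap\Omega_\sigma$ with $v_i\geq\eta$.

For $j=0,\dots,p$, we construct a conforming set $\Sc_j=\Ac_j\cup\Bc_j$, with $\Ac_j$ and $\Bc_j$ compact, and a number $\eta_j>0$ such that:
\begin{enumerate}
\item[(i)] All nonzero entries of points in $\Bc_j$ are at least $\eta_j$.
\item[(ii)] All points in $\Ac_j$ have more than $j$ nonzero entries.
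\item[(iii)] Each $\vb\in\Ac_j$ is interior to $\Ac_j$ relative to $\Omega$, or it has an \emph{axis}. This is a nonempty $\tau\subsetneq\supp\vb$ such that $v_i\geq\eta_j$ for $i\in\tau$, $\fb_\tau(\vb)\in\Bc_j$, and all rotations of $\vb$ about $\tau$ sufficiently close to $\vb$ lie in $\Ac_j$.
\end{enumerate}
We start with $\Ac_0:=\Omega$, $\Bc_0:=\emptyset$, and $\eta_0:=1$.

For the step to $j$, choose $\eta_j\leq\eta_{j-1}$ such that every point of $\Ac_{j-1}$ has at least $j$ entries of size $2\eta_j$ or more. This is possible by (ii) and compactness. For each $\mu\in\Delta$ with $j$ elements, consider the compact tube
\[
\Zc_\mu:=\{\vb\in\Ac_{j-1}\mid\mu\cup\supp\vb\in\Delta,\ |\nb_\mu(\vb)|\leq\eps\}.
\]
For small $\eps$, the entries of $\vb\in\Zc_\mu$ outside $\mu$ are below $\eta_j$. Hence, those in $\mu$ are at least $2\eta_j$, and the tubes are disjoint. Further, $\fb_\mu(\vb)$ is within $O(\eps)$ of $\vb$, lies in $\Omega_\mu$, and has entries of at least $\eta_j$ on $\mu$. We obtain $\Ac_j$ from $\Ac_{j-1}$ by deleting all $\vb\in\Zc_\mu$ with $|\nb_\mu(\vb)|<\eps$, for all $\mu$. The deleted set is relatively open. We obtain $\Bc_j$ by adding all sets $\fb_\mu(\Zc_\mu)$ to $\Bc_{j-1}$. Then, (i) and (ii) hold, and $\Sc_j$ still contains the vertices. Points outside the tubes retain (iii). If $\vb\in\Ac_j\cap\Zc_\mu$, any previous axis of $\vb$ is contained in $\mu$, because its entries are at least $\eta_j$. Small rotations about $\mu$ thus stay in $\Ac_{j-1}$. They keep $|\nb_\mu|=\eps$ and are not deleted, so $\mu$ is an axis. This proves (iii).

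We next show that $\Sc_j$ is conforming for small $\eps$. A point deleted from $\Omega_\sigma$ is replaced by its foot in $\Omega_\sigma$, and all added points are within $O(\eps)$ of $\Sc_{j-1}$. Hence, $\Sc_j\cap\Omega_\sigma\to\Sc_{j-1}\cap\Omega_\sigma$, and we can fix $\eps$ such that~\eqref{eq:stable} holds with $\eta=\eta_j$. Let $\vb\in\Sc_j\cap\Omega_\sigma$ be nearest to $\xb\in\Omega_\sigma$. If $\vb\in\Bc_j$, then $\supp\vb\subseteq\supp\xb$ by (i) and~\eqref{eq:stable}. If $\vb$ is interior to $\Ac_j$, then $\vb=\xb$, since we could otherwise move $\vb$ towards $\xb$. In the remaining case, $\vb$ has an axis $\tau$, and $\tau\subseteq\supp\xb$ by~\eqref{eq:stable}.

If $\nb_\tau(\xb)$ were zero, $\fb_\tau(\vb)$ would be closer to $\xb$ than $\vb$. This follows from Pythagoras in the flat case, and from $0<\langle\xb,\vb\rangle=|\pb_\tau(\vb)|\langle\xb,\fb_\tau(\vb)\rangle$ with $|\pb_\tau(\vb)|<1$ in the spherical case. Thus, $\nb_\tau(\xb)\neq\zerob$. For small $\theta>0$, the point
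\[
\pb_\tau(\vb)+|\nb_\tau(\vb)|\,\frac{\nb_\tau(\vb)+\theta\nb_\tau(\xb)}{|\nb_\tau(\vb)+\theta\nb_\tau(\xb)|}
\]
has positive entries on $\tau$ and nonnegative entries elsewhere. It is therefore a small rotation of $\vb$ in $\Omega_\sigma$ and lies in $\Ac_j$. It is closer to $\xb$ than $\vb$ unless $\nb_\tau(\vb)$ and $\nb_\tau(\xb)$ are parallel. So they are parallel, and the supports of $\vb$ and $\xb$ agree outside $\tau$. Again, $\supp\vb\subseteq\supp\xb$.

Finally, $\Ac_p$ is empty by (ii). Take the union of finite $\eps$-nets of the sets $\Bc_p\cap\Omega_\sigma$. For small $\eps$, it is conforming by (i) and~\eqref{eq:stable}.
\end{proof}

The lemma applies to a triangulation of the unit sphere or of a polytope in $\R^d$ with vertices $\gb_i$. One takes $\Gamma_{ij}=\gb_i^\top\gb_j$ or $\Gamma_{ij}=\gb_i^\top\gb_j+1$, respectively. In these cases, more is true:
\begin{equation}\label{eq:global}
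\parbox{0.8\columnwidth}{every nearest point $\vb$ to $\xb$ in the whole set $\Sc$ lies in the smallest simplex containing $\xb$.}
\end{equation}
Indeed, $\vb$ is a nearest site to each point of the arc or segment from $\vb$ to $\xb$. The points of this path whose smallest simplex contains $\vb$ form a nonempty, relatively open set. This set is closed by conformity, so it contains $\xb$.

The sites allow us to split off one square at a time, as in a Cholesky factorization.

\begin{lem}\label{lem:squares}
Let $\Kc_1,\dots,\Kc_q$ be cones of dimension at most $d$. Let $F$ be a function on their union that agrees on each $\Kc_k$ with a quadratic form that is positive definite on the span of $\Kc_k$. Then, $F=\|\Psib\|^2$ for a PWL map $\Psib$ into $\R^d$ whose $j$-th component vanishes on $\Kc_k$ whenever $j>\dim\Kc_k$.
\end{lem}

\begin{proof}
We use induction on $d$, the case $d=0$ being trivial. After a common triangulation, coordinates with respect to the ray generators identify the union with $\bigcup_\sigma\Cc_\sigma$ and $F$ with $|\xb|^2$. Here, the relevant entries of $\bs\Gamma$ are determined by $F$ on the cones of dimension at most two. It suffices to prove the claim for the cones $\Cc_\sigma$.

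Let $\Sc$ be a finite conforming set for the spherical case. For $\zerob\neq\xb\in\Cc_\sigma$, let $\Psi_1(\xb)$ be the maximum of $\langle\vb,\xb\rangle$ over $\vb\in\Sc\cap\Omega_\sigma$, and let $M(\xb)$ be the set of maximizers. By conformity, neither depends on $\sigma$. With $\Psi_1(\zerob):=0$, the function $\Psi_1$ is PWL. For $\vb\in\Sc\cap\Omega_\sigma$, consider the cone
\[
\Wc_{\vb,\sigma}:=\{\xb\in\Cc_\sigma\mid\langle\vb-\vb',\xb\rangle\geq0\ \ \forall\vb'\in\Sc\cap\Omega_\sigma\}.
\]
On it, $F_1:=F-\Psi_1^2$ equals $|\xb|^2-\langle\vb,\xb\rangle^2$. On the span of $\Cc_\sigma$, this form is positive semidefinite with kernel $\R\vb$.

For $\xb\in\Wc_{\vb,\sigma}$, set $\rhob(\xb):=\xb-\theta\vb$ with the largest $\theta\geq0$ for which this point remains in $\Wc_{\vb,\sigma}$. This $\theta$ is a minimum of finitely many linear functions of $\xb$. It does not depend on $\sigma$, because the sets $M(\cdot)$ do not. It is zero if $M(\xb)$ has a second element $\vb'$, because $\langle\vb-\vb',\vb\rangle>0$. Hence, $\rhob$ is a well-defined PWL map, and $F_1\circ\rhob=F_1$.

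If $\rhob(\xb)\neq\zerob$, then $\supp\vb\subseteq\supp\rhob(\xb)$. So $\theta$ could be increased further if $\vb$ were the only element of $M(\rhob(\xb))$. Thus, $\rhob$ maps $\Cc_\sigma$ into the union of $\{\zerob\}$ and the cones $\Wc_{\vb,\sigma}\cap\Wc_{\vb',\sigma}$ with $\vb\neq\vb'$. Such a cone lies in the hyperplane $\langle\vb-\vb',\cdot\rangle=0$, which does not contain $\vb$. Its dimension is therefore below $\dim\Cc_\sigma$, and $F_1$ is given by a form that is positive definite on its span. Applied to $F_1$ and all these cones, the induction hypothesis yields a map $\Psib'$ into $\R^{d-1}$. Then, $\Psib:=(\Psi_1,\Psib'\circ\rhob)$ has the stated properties.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fold}]
For linear subspaces, apply Lemma~\ref{lem:squares} to $F=\|\cdot\|^2$ and the cones $\R^d,\Ec_1,\Ec_2,\dots$

For affine subspaces, we first construct a finite set $\Sc\subset\R^d$ such that all nearest sites to points of $\Ec_k$ lie in $\Ec_k$. Let $\Lc_k$ be the linear subspace parallel to $\Ec_k$. Triangulate the unit sphere compatibly with the $\Lc_k$, and let $\Sc_0$ be a finite conforming set. For $L>0$, the set
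\[
\Bc:=\{\yb\in\R^d\mid\ub^\top\yb\leq L\ \ \forall\ub\in\Sc_0\}
\]
is a polytope, since $\max_{\ub}\ub^\top\yb>0$ for $\yb\neq\zerob$. For large $L$, it meets every $\Ec_k$, and every constraint that is active at some $\pb\in\Bc\cap\Ec_k$ has its normal $\ub$ in $\Lc_k$. Otherwise, along a sequence $L\to\infty$, the points $\pb/L$ would converge to a nonzero vector in $\Lc_k$ that has a maximizer $\ub\notin\Lc_k$. This contradicts~\eqref{eq:global}. Fix such an $L$, triangulate $\Bc$ compatibly with the sets $\Bc\cap\Ec_k$, and let $\Sc$ be a finite conforming set for the flat case.

Let $\yb\in\Ec_k$, and let $\pb$ be its nearest point in $\Bc\cap\Ec_k$. By the KKT conditions, $\yb-\pb$ is a combination $\sum_{\ub}\theta_{\ub}\ub$ of active normals with $\theta_{\ub}\geq0$, plus a vector orthogonal to $\Lc_k$. The latter vanishes, as all other terms lie in $\Lc_k$. For $\vb\in\Sc$, we get
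\[
\|\yb-\vb\|^2=\|\yb-\pb\|^2+\|\pb-\vb\|^2+2\sum_{\ub}\theta_{\ub}(L-\ub^\top\vb).
\]
The last sum is nonnegative. By~\eqref{eq:global}, the nearest sites to $\pb$ lie in $\Ec_k$ and in each face of $\Bc$ that contains $\pb$, so the sum vanishes for them. Hence, $\yb$ and $\pb$ have the same nearest sites, and $\Sc$ has the desired property.

Now define $F(\yb,\lambda):=\min_{\vb\in\Sc}\|\yb-\lambda\vb\|^2$ for $\lambda\geq0$. This half-space is covered by the cones $\Wc_{\vb}$ of all its points at which $\vb$ maximizes $2\vb^\top\yb-\lambda\|\vb\|^2$ over $\Sc$. On $\Wc_{\vb}$, we have $F=\|\yb-\lambda\vb\|^2$. The kernel of this form is spanned by $\hat\vb:=(\vb,1)$, an interior point of $\Wc_{\vb}$. Let $\rhob$ move each point of $\Wc_{\vb}$ in the direction $-\hat\vb$ until it reaches the boundary of $\Wc_{\vb}$. Boundary points are fixed, and different cones meet only in such points. Hence, $\rhob$ is a well-defined PWL map with $F\circ\rhob=F$.

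Apply Lemma~\ref{lem:squares} to $F$ and the following cones: the facets of all $\Wc_{\vb}$ and, whenever $\vb\in\Ec_k$, the intersections of the facets of $\Wc_{\vb}$ with the linear hull of $\Ec_k\times\{1\}$. The span of a facet does not contain $\hat\vb$. Thus, the forms are positive definite, and the intersections have dimension at most $\dim\Ec_k$. With the resulting $\Psib$, set $\psib(\yb):=\Psib(\rhob(\yb,1))$. Then, $\|\psib(\yb)\|^2=\min_{\vb}\|\yb-\vb\|^2$, so $\psib$ is a fold. If $\yb\in\Ec_k$, then $(\yb,1)\in\Wc_{\vb}$ for some $\vb\in\Ec_k$, and $\rhob(\yb,1)$ lies in one of the intersections. Therefore, $\psi_j(\yb)=0$ for $j>\dim\Ec_k$.
\end{proof}

\subsection{Solution to Problem 2 for arbitrary $n$}

Theorem~\ref{thm:main} starts from a given realization. Folding can also create one, which leads to a converse of the structural result in \cite{Bemporad}.

\begin{thm}\label{thm:class}
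Let $\Fc\subseteq\R^n$ be a polyhedron with nonempty interior and $\zerob\in\Fc$. For $V:\Fc\to\R$, the following are equivalent.
\begin{enumerate}
\item[(a)] $V$ is the OVF of some OCP~\eqref{eq:OCP} with $\Qb\succ\zerob$, $\Rb\succ\zerob$, $\zerob\in\Xc\cap\Tc$, and $\zerob\in\Uc$.
\item[(b)] $V$ is convex and PWQ with $V(\zerob)=0$. Each piece satisfies either $\hat\Sb^{(i)}\succ\zerob$, or $\Sb^{(i)}\succ\zerob$, $\lb^{(i)}=\zerob$, and $c^{(i)}=0$.
\item[(c)] $V(\xb)=\delta\|\xb\|^2+\Phi(\xb)$, where $\delta>0$ and $\Phi$ is a feedback network of order $n+1$ with domain $\Fc$ and $\ab\leq\zerob$.
\end{enumerate}
\end{thm}

The plant and the number of inputs in (a) are not prescribed. To prepare the proof, consider any convex PWQ function $V$. For $\xb\in\Rc^{(i)}$, the vector $\nabla V^{(i)}(\xb)$ is a subgradient, by continuity from the interior of the region. Define the gap
\[
D_i(\xb,\xb'):=V(\xb')-V(\xb)-\nabla V^{(i)}(\xb)^\top(\xb'-\xb).
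\]
Split the segment from $\xb$ to $\xb'$ into at most $s$ steps $\deb_k$, each within a region $\Rc^{(i_k)}$. The directional derivative of $V$ along $\deb_k$ at the start of step $k$ is at least $\nabla V^{(i)}(\xb)^\top\deb_k$, by convexity. Summing the increments of $V$ gives
\begin{equation}\label{eq:gap}
D_i(\xb,\xb')\geq\sum_k\deb_k^\top\Sb^{(i_k)}\deb_k.
\end{equation}
Moreover, \eqref{eq:jensen} holds whenever
\begin{equation}\label{eq:pair}
\|\yb(\xb)-\yb(\xb')\|^2\leq D_i(\xb,\xb')
\end{equation}
for all $i$, $\xb\in\Rc^{(i)}$, and $\xb'\in\Fc$. Indeed, the double sum in~\eqref{eq:jensen} is the variance of the points $\yb(\xb_k)$, which is at most $\sum_k\lambda_k\|\yb(\xb_k)-\yb(\bar\xb)\|^2$. For $\bar\xb\in\Rc^{(i)}$, we also have $\sum_k\lambda_kD_i(\bar\xb,\xb_k)=\sum_k\lambda_kV(\xb_k)-V(\bar\xb)$.

We achieve~\eqref{eq:pair} first on pairs of thin cones and then globally. The flags used for this purpose are familiar from the study of PWL functions (see, e.g., \cite{Panti}).

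\begin{lem}\label{lem:flags}
Let $\Ac,\Bc\subseteq\R^d$ be cones, and let $E(\ab,\bb)=\|\ab\|^2+\|\bb\|^2+\ab^\top\bs{M}\bb$ be nonnegative on $\Ac\times\Bc$. Then, $\Ac\times\Bc$ is covered by finitely many products $\Ac'\times\Bc'$ of cones with the following property. There is a norm-preserving map $\gab:\Ac'\cup\Bc'\to\R^d$, linear on both cones, with $\|\gab(\ab)-\gab(\bb)\|^2\leq E(\ab,\bb)$ on $\Ac'\times\Bc'$.
\end{lem}

\begin{proof}
For a possibly empty orthonormal tuple $e=(\eb_1,\dots,\eb_k)$, define
\[
\Cc_\eps(e):=\Big\{\sum_i\alpha_i\eb_i\,\Big|\,\alpha_i\geq0,\ \alpha_{i+1}\leq\eps\alpha_i\Big\}.
\]
Call $e$ a \emph{flag} of $\Ac$ if $\Cc_\eps(e)\subseteq\Ac$ for some $\eps>0$. We claim that, for any choice of numbers $\eps(e)>0$ for the flags of $\Ac$, finitely many of the cones $\Cc_{\eps(e)}(e)$ cover $\Ac$. This is clear for $\Ac=\{\zerob\}$, and we use induction on $\dim\Ac$. For a unit vector $\eb_1\in\Ac$, let $\Ac_1$ be the orthogonal projection of $\Ac$ onto $\eb_1^\perp$. Near $\eb_1$, the cone $\Ac$ agrees with $\R\eb_1+\Ac_1$. Thus, prefixing $\eb_1$ to a flag of $\Ac_1$ gives a flag of $\Ac$, whose number $\eps$ we assign to the former. The finite cover of $\Ac_1$ given by induction then yields a finite cover of a neighborhood of $\eb_1$ in $\Ac$. Compactness of the unit sphere proves the claim.

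It now suffices to show that, for all flags $e$ of $\Ac$ and $e'$ of $\Bc$, the pair $\Cc_\eps(e),\Cc_\eps(e')$ has the stated property for some $\eps=\eps(e,e')$. We can then cover $\Bc$ for each fixed $e$, let $\eps(e)$ be the smallest of the finitely many numbers used, and cover $\Ac$.

Let $\gab$ send $\ab\in\Cc_\eps(e)$ and $\bb\in\Cc_\eps(e')$ to their coordinate vectors $\alb$ and $\beb$ with respect to $e$ and $e'$, padded with zeros. After deleting the common initial part of the flags, the cones of the remaining tuples meet only in $\zerob$ for small $\eps$. Hence, $\gab$ is well defined on the intersection. Since $\gab$ preserves norms, there are constants $\kappa_{il}$ with
\[
E(\ab,\bb)-\|\alb-\beb\|^2=\sum_{i,l}\kappa_{il}\alpha_i\beta_l.
\]
For small $\eps$, the left-hand side is at least $-\|\alb-\beb\|^2$. Let $(i,l)$ be componentwise minimal with $\kappa_{il}\neq0$, where $i\leq l$ by symmetry. For $0<\theta\leq1$, choose $\alpha_k=\beta_k=\eps^{k}$ for $k\leq i$, $\beta_k=\theta\eps^{k}$ for $i<k\leq l$, and zero for all other entries. The sum reduces to $\kappa_{il}\alpha_i\beta_l$. If $i=l$, then $\alb=\beb$. If $i<l$, then $\alpha_i\beta_l$ is proportional to $\theta$ and $\|\alb-\beb\|^2$ to $\theta^2$. In both cases, $\kappa_{il}>0$ follows. For $\eps\leq1$, every other product in the sum is at most $\eps$ times a product with a minimal index pair. Thus, the sum is nonnegative on $\Cc_\eps(e)\times\Cc_\eps(e')$ for small $\eps$.
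\end{proof}

\begin{lem}\label{lem:refold}
Let $\Yb:\Kc\to\R^d$ be PWL on a full-dimensional cone $\Kc$, and let $F:=\|\Yb\|^2$ be convex. Then, $F=\|\Zb\|^2$ for a PWL map $\Zb$ such that~\eqref{eq:jensen} holds with $F$ and $\Zb$ in place of $V$ and $\yb$.
\end{lem}

\begin{proof}
As regions of $F$, take full-dimensional cones $\Kc_1,\dots,\Kc_s$ on which $\Yb$ is linear. The gap $D_i(\xib,\xib')$ is the sum of $\|\Yb(\xib)\|^2+\|\Yb(\xib')\|^2$ and a bilinear form. With $c:=1/(s+1)$, \eqref{eq:gap} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:slack}
D_i(\xib,\xib')\geq c\,\|\Yb(\xib)-\Yb(\xib')\|^2.
\end{equation}
We construct $\Zb$ as a function of $\Yb$ and verify~\eqref{eq:pair}.

Let $\xib\in\Kc_i$ and $\xib'\in\Kc_j$. Minimizing $D_i(\cdot,\xib')$ over the points of $\Kc_i$ with image $\Yb(\xib)$ is a linear program in the coefficients of the generators of $\Kc_i$. It is bounded below, so it has a basic solution, which only uses generators with linearly independent images. We replace $\xib$ by this solution and then treat $\xib'$ likewise. Hence, it suffices to verify~\eqref{eq:pair} on finitely many products of cones on which $\Yb$ is linear and injective. Let $\Ac\times\Bc$ be the image of such a product, and write the gap as a function $D(\ab,\bb)$ on it. By~\eqref{eq:slack}, Lemma~\ref{lem:flags} applies to
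\[
E(\ab,\bb):=\big(D(\ab,\bb)-c\|\ab-\bb\|^2\big)/(1-c).
\]

Let $\gab_1,\dots,\gab_q$ be all maps obtained in this way, with domains $\Vc_k=\Ac'_k\cup\Bc'_k$. Extend each $\gab_k$ to a PWL map on $\R^d$ by means of a triangulation. Let $\delta_k$ be the distance to $\Vc_k$ in the $1$-norm, which is PWL. We attach $q$ copies of $\R^{2d}$ to $\R^d$ inside $\R^d\times(\R^{d+1})^q$, using the injective PWL maps $\Jb_0(\ab):=(\ab,\zerob,\dots,\zerob)$ and
\[
\Jb_k(\ab,\zb):=\big(\ab,\zerob,\dots,(\zb-\gab_k(\ab),\delta_k(\ab)),\dots,\zerob\big).
\]
The displayed block is the $k$-th of the $q$ additional blocks. A point $\Jb_k(\ab,\zb)$ lies in the image of one of the other maps only if $\ab\in\Vc_k$ and $\zb=\gab_k(\ab)$. In this case, it equals $\Jb_0(\ab)$, and $\|\zb\|=\|\ab\|$. Therefore,
\begin{align*}
\tilde F(\Jb_0(\ab))&:=\|\ab\|^2,\\
\tilde F(\Jb_k(\ab,\zb))&:=c\|\ab\|^2+(1-c)\|\zb\|^2
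\end{align*}
defines a function on the union of the images. Lemma~\ref{lem:squares}, applied to the images of the cones of linearity, gives $\tilde F=\|\Psib\|^2$. Up to a scaling of $\ab$ and $\zb$, each $\Psib\circ\Jb_k$ is a fold. For $\ab\in\Ac'_k$ and $\bb\in\Bc'_k$, \eqref{eq:short} yields
\begin{align*}
&\|\Psib(\Jb_0(\ab))-\Psib(\Jb_0(\bb))\|^2\\
&\quad\leq c\|\ab-\bb\|^2+(1-c)\|\gab_k(\ab)-\gab_k(\bb)\|^2\leq D(\ab,\bb).
\end{align*}
Thus, $\Zb:=\Psib\circ\Jb_0\circ\Yb$ satisfies $\|\Zb\|^2=F$ and~\eqref{eq:pair}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
Assume (a). The zero trajectory is feasible, so $V(\zerob)=0$. Further, $V(\xb)-\xb^\top\Qb\xb$ has a pure realization, which implies $\hat\Sb^{(i)}\succeq\diag(\Qb,0)$. The kernel of $\hat\Sb^{(i)}$ is thus trivial or spanned by $\eb:=(\zerob,1)$. This is (b).

Assume (c). Take $N=1$, $\ub=(\ub',\yb)\in\R^{2n+1}$, $\Ab=\Pb=\Ib$, $\Bb=(\,\Ib\ \ \zerob\,)$, $\Qb=\frac\delta2\Ib$, $\Rb=\diag(\frac\delta2\Ib,\Ib)$, $\Xc=\R^n$, $\Tc=\{\zerob\}$, and $\Uc=\{\ub\mid\Gb\yb\geq\ab-\Wb\ub'\}$. The terminal constraint forces $\ub'=-\xb$, and (a) follows.

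Finally, assume (b). For small $\delta>0$, the pieces of $U(\xb):=V(\xb)-\delta\|\xb\|^2$ satisfy the same alternative. From now on, $\hat\Sb^{(i)}$ refers to $U$. On each region, $\sqrt U$ is the norm of an affine map. Hence, $\sqrt U$ is Lipschitz continuous on $\Fc$ and piecewise convex on segments. At a breakpoint with $U>0$, its slope jumps in the same direction as that of $V$. A breakpoint with $U=0$ is a minimum. So $\sqrt U$ is convex.

Let $\Kc_i$ and $\Kc$ be the closed cones generated by $\Rc^{(i)}\times\{1\}$ and $\Fc\times\{1\}$. Set $F(\xib):=\xib^\top\hat\Sb^{(i)}\xib$ for $\xib=(\xb,\lambda)\in\Kc_i$. For $\lambda>0$, this equals $\lambda^2U(\xb/\lambda)$. The definitions also agree for $\lambda=0$, because the Lipschitz function $\sqrt U$ grows at the same rate along parallel rays. Thus, $F$ is well defined and continuous on $\Kc$. It is convex, since $\sqrt F$ is the perspective of $\sqrt U$.

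We show that $F=\|\Yb\|^2$ for a PWL map $\Yb$. Let $\Kc_+$ be the union of the $\Kc_i$ with $\hat\Sb^{(i)}\succ\zerob$, and let $\Kc_0$ be the union of the others. Since $\eb\in\Kc$, the cone $\Kc$ is the epigraph of a convex PWL function on a cone $\mathcal{D}\subseteq\R^n$. For $\xb\in\mathcal{D}$ and large $\lambda$, the point $\xb/\lambda$ lies in a region that contains $\zerob$. As $U(\zerob)=0$, this implies $(\xb,\lambda)\in\Kc_0$. Hence,
\[
\omega(\xb):=\min\{\lambda\mid(\xb,\lambda)\in\Kc_0\}
\]
is finite and lower semicontinuous on $\mathcal{D}$. At each point of $\Kc_0$, the function $F$ has a subgradient with last entry zero. Thus, $\lambda=\omega(\xb)$ and all large $\lambda$ minimize the convex function $F(\xb,\cdot)$, which is therefore constant on $[\omega(\xb),\infty)$.

Suppose that $\xb_k\to\xb$ in $\mathcal{D}$ with $\omega(\xb_k)\geq\bar\omega>\omega(\xb)$. For $\lambda\in(\omega(\xb),\bar\omega)$ and large $k$, the point $(\xb_k,\lambda)$ lies in the epigraph $\Kc$ but not in $\Kc_0$. Since $\Kc_+$ is closed, $(\xb,\lambda)\in\Kc_+$. Then $F(\xb,\cdot)$ is strictly convex on a subinterval, a contradiction. So $\omega$ is continuous. It is also the minimum of finitely many PWL functions, defined on the projections of the cones in $\Kc_0$. Hence, $\omega$ is PWL.

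The PWL map $\rhob(\xb,\lambda):=(\xb,\min\{\lambda,\omega(\xb)\})$ satisfies $F\circ\rhob=F$, and its image lies in the union of $\Kc_+$ and the graph of $\omega$. This graph is a finite union of cones, each of which lies in some $\Kc_i$ and has a span that does not contain $\eb$. Lemma~\ref{lem:squares} applies to these cones together with those in $\Kc_+$, and we can take $\Yb:=\Psib\circ\rhob$.

Lemma~\ref{lem:refold} now provides a map $\Zb$ such that $\yb(\xb):=\Zb(\xb,1)$ satisfies $U=\|\yb\|^2$ and~\eqref{eq:jensen}. By Lemma~\ref{lem:criterion} and Theorem~\ref{thm:main}, $U$ is a feedback network of order $n+1$. Since $U(\zerob)=0$, the choice $\yb=\zerob$ is feasible at $\xb=\zerob$, so $\ab\leq\zerob$. This is (c).
\end{proof}

\section{Numerical examples}
\label{sec:examples}

The first example makes the reduction explicit for scalar systems. The other two apply the test in Theorem~\ref{thm:class}.

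\subsection{Scalar systems with arbitrary horizon}

Let $n=1$ and $\Rc^{(i)}=[\underline{x}^{(i)},\overline{x}^{(i)}]$. Here, it suffices to fold each region at its midpoint. On $\Rc^{(i)}$, set
\[
y(x):=\sqrt{S^{(i)}}\,\min\big\{x-\underline{x}^{(i)},\,\overline{x}^{(i)}-x\big\}.
\]
Then, $y$ and $t:=V-y^2$ are PWA. Within one region, \eqref{eq:pair} is immediate. For different regions, the first and last terms in~\eqref{eq:gap} give
\[
D_i(x,x')\geq y(x)^2+y(x')^2\geq(y(x)-y(x'))^2.
\]
Thus, $V$ has a realization of order one. The polytope $\Pc\subset\R^3$ is the convex hull of the $2s+1$ points of the graph of $(y,t)$ over the endpoints and midpoints of the regions. It is described by $O(s)$ constraints.

Consider the system $x(k+1)=\frac65x(k)+u(k)$ from \cite{TSD21} with $\Xc=[-10,10]$, $\Uc=\Tc=[-1,1]$, $Q=\frac{19}5$, $R=1$, and $P=5$. The optimal input is $-x$ for $|x|\leq1$ and saturates otherwise. The OVF has $2N+1$ regions with the endpoints $\pm(5-4(\frac56)^k)$, $k=0,\dots,N$. The $N$ predicted inputs can therefore be replaced by two variables and a polytope with at most $4N+3$ vertices. For $N=1$, we have $V_1(x)=5x^2+6\max\{0,|x|-1\}^2$, and $\Pc$ is the convex hull of
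\[
(0,\sqrt5,-5),\ (\pm1,0,5),\ \big({\pm\tfrac43},\tfrac{\sqrt{11}}3,\tfrac{25}3\big),\ \big({\pm\tfrac53},0,\tfrac{149}9\big).
\]

\subsection{A two-dimensional function}

The two-dimensional test function in \cite{TSD21} is
\[
V(\xb)=\|\xb\|^2+\min\{0,x_1\}^2+\min\{0,x_2\}^2
\]
on $|x_1|+|x_2|\leq1$. It is introduced there without an underlying OCP, and eight neurons are used to cancel its quadratic terms. The function is convex and its four pieces are positive definite quadratic forms. By Theorem~\ref{thm:class}, it is indeed an OVF. We have $\hat r=2$, and a network of this minimal order is given by
\[
V(\xb)=\min_{\yb\in\R^2}\big\{\|\yb\|^2\,\big|\,\yb\geq\xb,\ \yb\geq-\sqrt2\,\xb\big\}.
\]
It has four neurons and leaves no remainder. Four more neurons encode the domain.

\subsection{A function that is not an optimal value function}

Let $V(x):=2x^2$ for $|x|\leq1$ and $V(x):=x^2+2|x|-1$ otherwise. This function is differentiable, strongly convex, PWQ, and quadratic near the origin. However, its outer pieces have $c^{(i)}=-1$, so the test in Theorem~\ref{thm:class} fails. In fact, every pure realization has $\hat\Sb^{(i)}\succeq\zerob$. Hence, $V$ does not arise from~\eqref{eq:OCP} for any plant, horizon, or constraints.

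\section{Conclusions and Outlook}
\label{sec:conclusion}

We determined the minimal order of a QP with a given value function (Thm.~\ref{thm:main}). In particular, $n+1$ decision variables always suffice and are sometimes necessary (Thm.~\ref{thm:sharp}). For linear MPC, this yields exact networks for the OVF and the Q-function that are convex for all weights and whose order does not depend on the horizon (Cor.~\ref{cor:MPC}). With nonpositive biases and an added term $\delta\|\xb\|^2$, they describe precisely the OVF with positive definite stage cost and admissible origin (Thm.~\ref{thm:class}).

Two questions remain. First, our folds are obtained by compactness arguments, and the trade-off between order and width for $n\geq2$ is unknown. Second, the results concern exact representation only. Whether networks of order $n+1$ and moderate width can be trained reliably from closed-loop data has yet to be studied.

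\end{document}
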